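# The Exact Convergence Rate of Nesterov's Method for Over-Parameterized ReLU Networks: Where the Linearized Dynamics Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for Nesterov's accelerated gradient method (NAG) on wide neural networks compare the residual with a linear system built from the neural tangent kernel (NTK). Liu, Pan and Tao carried out this comparison for two-layer ReLU networks with one value of the momentum parameter $\beta$, although their estimate for the linear system covers all larger values. In this paper, we determine how far their guarantee extends. Let $\rho$ be the spectral radius of the linear system. We show that the best worst-case rate in a theorem of their form is $\max\{\rho,\beta\}^t$. The linearization therefore predicts this rate if and only if $\beta\le 1-\eta\lambda$, where $\eta$ is the learning rate and $\lambda$ is the least NTK eigenvalue. For increasing momentum, $\beta^t$ is replaced by the product of the momentum parameters. In particular, the schedule $(t-1)/(t+\alpha-1)$ gives training loss $O(t^{-2\alpha})$ for every $\alpha>1$. This exponent is optimal, even though the linearized network converges linearly. The lower bounds hold at every sufficiently large width, for arbitrary labels, and for random inputs in high dimension.

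**Keywords:** Over-parameterization, Neural tangent kernel, Nesterov's accelerated gradient method, Lower bounds, Finite-width effects

## 1. Introduction

The heavy ball method (HB) [1] and NAG [2] are the basic momentum methods for training neural networks. For very wide networks, their behavior is usually explained by the NTK [3]: the weights barely move, so the residual nearly obeys a linear recursion. This approach has given accelerated rates on two-layer ReLU networks, for HB by Wang, Lin and Abernethy [4] and for NAG by Liu, Pan and Tao [5].

Two features of [5] suggest that more should be true. Its Lemma 2 shows that the linear recursion contracts at the rate $\sqrt{\beta(1-\eta\lambda)}$ for every $\beta<1$ above a critical value, but its main theorem uses a single $\beta$. In addition, [5] notes that the known rate for time-varying momentum [6] is only sublinear, and suggests that its own analysis may extend to other variants of NAG. The linear recursion converges geometrically for time-varying momentum too. It is thus natural to expect that a wide enough network always inherits the rate of its linearization.

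In this work, we show that this expectation is false, and we find the rate that replaces it. Our contributions are the following.

1. We prove global convergence of discrete-time NAG for nondecreasing momentum schedules whose products $b_t$ are summable. The rate is the slower of the linearized rate and $b_t$. The main tool is a bound on the total velocity with which a neuron can cross a kink of the ReLU.
2. We prove a matching lower bound. When $\beta>1-\eta\lambda$, on suitable inputs, the residual of a network of width $m$ at iteration $t$ is $\Omega(b_t/m)$ with probability $\Omega(\min\{1,\sqrt m\,b_t\})$.
3. We show that such inputs are common. Sufficiently many random points on a high-dimensional sphere qualify, and hard datasets exist for every condition number greater than one.
4. We show that typical runs are affected. With the schedule $(t-1)/(t+2)$, there are datasets on which, with probability $0.99$, the residual stays above $m^{-2}$ for $\Omega((m/\log^2m)^{1/6})$ iterations. Constant momentum passes this level in $O(\log m)$ iterations.

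## 2. Related work

**Linear convergence of NAG.** Su, Boyd and Candès [7] showed that the differential equation associated with the classical schedule converges only polynomially on quadratics. The discrete method is faster: Li, Shi and Yuan [8] and Bao, Chen and Li [9] proved that it converges linearly on smooth strongly convex problems. Local linear convergence is also known for the Lasso [10] and, with suitable momentum, for $C^2$ functions under the Polyak–Łojasiewicz inequality [11]. The persistence of momentum along flat directions is a familiar effect, used for example in [12] to construct nonconvergent trajectories. In our setting this momentum arises from the standard random initialization.

**Momentum methods for over-parameterized networks.** Du et al. [13] proved linear convergence of gradient descent (GD) by counting the neurons that start near a kink, and Song and Yang [14] reduced the width. We use their counting argument, together with the perturbed linear recursion of [4, 5]. Liao and Kyrillidis [15] proved acceleration for deep networks, again with a specific constant momentum.

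The closest result for time-varying momentum is that of Bu, Xu and Chen [6]. For the differential equation with damping $\alpha/t$ and $\alpha>6$, they derive the loss bound $O(t^{-2\alpha/3})$. Liu et al. [16] compare HB and NAG through high-resolution differential equations. Both derivations discard the Dirac terms produced when a neuron crosses a kink. Our lower bound shows that these crossings can determine the rate of the discrete method.

## 3. Preliminaries

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\xi[i]$ for a coordinate of a vector, and $e_i$ for a standard basis vector. The indicator function is $\mathbb I$, and $\sigma(u)=\max\{u,0\}$. Unless stated otherwise, constants may depend on the dataset and the hyperparameters. They never depend on the width $m$ or the iteration $t$.

### 3.2. Problem setting

**The network.** We use the model of [5]. The inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors, the labels form $y\in\mathbb R^n$, and
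$$f(\theta;x)=\frac1{\sqrt m}\sum_{r=1}^m a^r\sigma(\langle w^r,x\rangle),\qquad \theta=(w^1,\dots,w^m).$$
The initial weights $w_0^r\sim\mathcal N(0,I_d)$ and the uniform signs $a^r$ are independent, and only $\theta$ is trained. The residual is $\xi_t=(f(\theta_t;x_i)-y_i)_{i\le n}$ and the loss is $L(\theta_t)=\frac12\|\xi_t\|^2$.

**The NTK.** The Jacobian $J_t$ has blocks $m^{-1/2}a^r\,\mathbb I\{\langle w_t^r,x_i\rangle\ge0\}\,x_i^\top$, and $\nabla L(\theta_t)=J_t^\top\xi_t$. Put $H_t=J_tJ_t^\top$ and $\bar H=\mathbb EH_0$, so that
$$\bar H_{ij}=\langle x_i,x_j\rangle\,\frac{\pi-\arccos\langle x_i,x_j\rangle}{2\pi}.\tag{1}$$
Let $\lambda$ and $\Lambda$ be the extreme eigenvalues of $\bar H$, and let $\kappa=\Lambda/\lambda$. The diagonal entries equal $1/2$, so $\lambda\le1/2\le\Lambda$.

**NAG.** Starting from $v_0=\theta_0$, the method computes
$$v_{t+1}=\theta_t-\eta\nabla L(\theta_t),\qquad \theta_{t+1}=v_{t+1}+\beta_{t+1}(v_{t+1}-v_t).$$
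Set $k=0$ if $\beta_1>0$, and $k=1$ if $\beta_1=0$. Define
$$b_t=\prod_{k<s\le t}\beta_s,\qquad \beta=\lim_{t\to\infty}\beta_t .$$
The following assumption is in force throughout.

**Assumption 1.** We have $\lambda>0$ and $0<\eta\le1/\Lambda$. The schedule satisfies $0\le\beta_1\le\beta_2\le\dots$, with every $\beta_t<1$, $\beta_2>0$ and $\sum_tb_t<\infty$.

In particular $\eta\le2$. Constant momentum gives $b_t=\beta^t$. The schedule
$$\beta_t=\frac{t-1}{t+\alpha-1},\qquad\alpha>1,\tag{2}$$
gives $\beta=1$ and $b_t=\Theta(t^{-\alpha})$. Its classical case is $\alpha=3$.

To ask whether a rate is optimal, we must fix the form of the guarantee. We take the form of Theorem 1 of [5], which has $K=3$ below.

**Definition 1.** Fix the dataset and the hyperparameters. A sequence $(\varphi_t)$ is a *guaranteed rate* if there are $C,K>0$ with the following property. For all $\delta\in(0,1/3)$ and $m\ge C\log^K(1/\delta)$, with probability at least $1-\delta$, we have $\|\xi_t\|\le C\varphi_t\|\xi_0\|$ for all $t$.

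## 4. Main results

### 4.1. Intuition behind the proof

Say that a position $u_t$ with momentum $p_t$ is *driven by* the force $F_t$ if
$$p_0=0,\qquad p_{t+1}=\beta_{t+1}(p_t+F_t),\qquad u_{t+1}=u_t+F_t+p_{t+1}.\tag{3}$$
Thus $\theta_t$, with momentum $\theta_t-v_t$, is driven by $-\eta\nabla L(\theta_t)$.

At infinite width, the residual is driven by $-\eta\bar H\xi_t$. It equals $P_t(\eta\bar H)\xi_0$, where $P_0=1$, $P_1(h)=1-(1+\beta_1)h$, and
$$P_{t+1}(h)=(1-h)\big[(1+\beta_{t+1})P_t(h)-\beta_{t+1}P_{t-1}(h)\big]\qquad(t\ge1).\tag{4}$$
In an eigendirection of $\eta\bar H$ with eigenvalue $h$, position and momentum are updated by
$$A_t(h)=\begin{bmatrix}1-(1+\beta_t)h&\beta_t\\-\beta_th&\beta_t\end{bmatrix}.$$
The limit of $A_t(h)$ has characteristic polynomial $z^2-(1+\beta)(1-h)z+\beta(1-h)$, the same as in [5]. Let $\rho(h)$ be its spectral radius.

For $h\in(0,1]$, both roots have modulus $\sqrt{\beta(1-h)}$ if $(1+\beta)^2(1-h)\le4\beta$. Otherwise they are positive, and the larger one grows as $h$ decreases, reaching $1$ only at $h=0$. Hence the linearized rate is $\rho:=\rho(\eta\lambda)<1$. Every $h>1-\beta$ falls in the first case, and $\rho(h)\ge\sqrt{\beta(1-h)}$ always. Therefore
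$$\rho(h)<\beta\iff h>1-\beta\qquad(0<h\le1).\tag{5}$$

The heuristic reason why $\beta$ matters is as follows. At finite width, about $\sqrt m$ neurons change an activation early in training. This leaves some momentum in the kernel of the Jacobian. The residual does not see this momentum, so it decays only like $b_t$. A neuron that carries it moves by about $b_t/\sqrt m$ per step. If it reaches a kink at time $t$, it disturbs the output by about $b_t/m$. By (5), this eventually exceeds $\rho^t$ when $\beta>1-\eta\lambda$.

### 4.2. Residual dynamics with kink crossings

Call $t$ a *crossing* of a scalar sequence $(u_t)$ if $\mathbb I\{u_t\ge0\}\ne\mathbb I\{u_{t+1}\ge0\}$. Let $u_t^{ri}=\langle w_t^r,x_i\rangle$, with momentum $p_t^{ri}$. Put
$$z_t=\begin{bmatrix}\xi_t\\J_t(\theta_t-v_t)\end{bmatrix},\qquad M_t=A_t(\eta\bar H)\in\mathbb R^{2n\times2n}.$$

**Lemma 1.** *We have $z_{t+1}=M_{t+1}z_t+\mu_t$, where*
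$$\|\mu_t\|\le3\eta\|H_t-\bar H\|\,\|\xi_t\|+\frac1{\sqrt m}\sum_{(r,i):\ t\text{ is a crossing of }u^{ri}}\big(|u_{t+1}^{ri}|+|p_{t+1}^{ri}|\big).$$

Fix $q\in(\rho,1)$. Let $\Phi_{t,s}=M_t\cdots M_{s+1}$, with $\Phi_{s,s}=I$, and define
$$\omega_t=\prod_{s=1}^t\max\{q,\beta_s\},\qquad B=\sum_{t\ge0}\omega_t,\qquad \Gamma=\sup_{s\ge0}\sum_{t\ge s}\|\Phi_{t,s}\|\frac{\omega_s}{\omega_t}.$$
If $q\ge\beta$, then $\omega_t=q^t$. If $q<\beta$, then $\omega_t=\Theta(b_t)$. In both cases $B<\infty$.

For $q'\in(\rho,q)$, the limit of $M_t$ has norm less than $q'$ in some operator norm. Hence $\|\Phi_{t,s}\|=O(q'^{\,t-s})$. Since $\omega_s/\omega_t\le q^{s-t}$, we obtain $1\le\Gamma<\infty$.

The perturbation bound in [5] charges every neuron near a kink at every iteration. Such a bound loses a factor exponential in $t$, which a polynomial rate cannot absorb. The next lemma avoids this loss. A neuron must reverse direction between two crossings, so each crossing can be charged to the force applied since the previous one.

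**Lemma 2.** *Let the scalars $(u_t,p_t)$ be driven by $F_t$, and let $\Sigma_T=\sum_{t\le T}|F_t|/\omega_t$. Then*
$$|u_{T+1}-u_T|\le2\omega_T\Sigma_T,\qquad|u_{T+1}-u_0|\le2B\Sigma_T,\tag{6}$$
*and*
$$\sum_{\text{crossings }t\le T}\frac{|u_{t+1}|+|p_{t+1}|}{\omega_t}\le\frac6q\,\Sigma_T.\tag{7}$$

### 4.3. Convergence analysis

Let $\varepsilon_0=q^2/(60n^{3/2}\Gamma)$. For $0<\varepsilon\le\varepsilon_0$, let $E(\varepsilon)$ be the event that
$$\|H_0-\bar H\|\le n\varepsilon,\qquad\max_i\#\{r:|u_0^{ri}|\le\varepsilon/2\}\le\varepsilon m,\qquad16B\Gamma\sqrt{n/m}\,\|\xi_0\|\le\varepsilon.$$

**Lemma 3.** *On $E(\varepsilon)$, we have*
$$\sum_{t\ge0}\frac{\|\xi_t\|}{\omega_t}\le2\Gamma\|\xi_0\|,\qquad\sup_{r,t}\|w_t^r-w_0^r\|\le8B\Gamma\sqrt{\frac nm}\,\|\xi_0\|,\tag{8}$$
*and*
$$\sum_{t\ge0}\frac{\|\xi_t-P_t(\eta\bar H)\xi_0\|}{\omega_t}\le\frac\varepsilon{\varepsilon_0}\,\Gamma\|\xi_0\|.\tag{9}$$

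**Theorem 1.** *There is an absolute constant $C_0$ such that (8) holds with probability at least $1-\delta$ whenever*
$$m\ge C_0\,q^{-4}B^2\Gamma^4n^4\big(\|y\|^2+n\log(2n/\delta)\big).$$

**Remark 1.** Take the schedule (2), $\eta=1/(2\Lambda)$ and bounded labels. Theorem 1 then gives
$$\|\xi_t\|\le C_\alpha\kappa^{3/2}(1+t/\kappa)^{-\alpha}\|\xi_0\|\quad\text{for}\quad m\ge C_\alpha\kappa^8n^5\log(2n/\delta).$$
Here $C_\alpha$ depends only on $\alpha$ and the bound on the labels. We have not optimized the powers of $n$ and $\kappa$.

### 4.4. Lower bounds

Suppose that $\beta>1-\eta\lambda$. We look for a neuron that is active on $x_1$ at times $t\le k$, is then switched off, and drifts back toward the kink forever.

Choose $o\perp x_1$ with $\langle o,x_j\rangle\ne0$ for $j\ne1$. This vector fixes the activations of the neuron on the other inputs. Choose also $\xi^*\in\mathbb R^n$, and put
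$$g[j]=\langle x_1,x_j\rangle\,\mathbb I\{\langle o,x_j\rangle>0\},\qquad\bar\xi_t=P_t(\eta\bar H)\xi^*,$$
$$R_t=\langle g,\bar H^{-1}\bar\xi_t\rangle+\eta\sum_{s=t}^k\bar\xi_s[1]+\eta\,\bar\xi_k[1]\sum_{s>\max\{t,k\}}b_s.\tag{10}$$
Appendix F shows that $R_t/\sqrt m$ is the preactivation of such a neuron under the linearized residual, when its limit is the kink.

**Definition 2.** The inputs have a *returning path* if some $o$ and $\xi^*$ give $\bar\xi_k[1]<0$, $R_t>0$ for $t\le k$, and $R_t<0$ for $t>k$.

This property does not involve the labels or the width.

**Lemma 4.** *Fix a schedule and $\eta\in(2(1-\beta),2)$. There is $n_0$ with the following properties.*

*(a) Fix $n\ge n_0$, and draw $n$ inputs independently and uniformly from the unit sphere of $\mathbb R^d$. With probability tending to one as $d\to\infty$, they satisfy $\eta\le1/\Lambda$ and $\beta>1-\eta\lambda$, and they have a returning path.*

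*(b) Any inputs with $\kappa>1$, $\eta\le1/\Lambda$ and $\beta>1-\eta\lambda$ can be given a returning path by adding $n_0$ inputs in new coordinates, without changing $\lambda$ or $\Lambda$.*

The hypotheses of (b) already imply $2(1-\beta)<\eta<2$, because $\kappa>1$ forces $\lambda<1/2<\Lambda$. For constant momentum and $\eta=1/\Lambda$, two inputs with a small nonzero inner product suffice (Appendix D).

**Theorem 2.** *Suppose that $\beta>1-\eta\lambda$ and that the inputs have a returning path.*

*(a) For all labels, there are $c>0$, $m_0$ and $t_*$ such that, for all $m\ge m_0$ and $t\ge t_*$,*
$$\mathbb P\Big(\|\xi_t\|>\frac{c\,b_t}m\|\xi_0\|\Big)\ge c\min\{1,\sqrt m\,b_t\}.$$

*(b) For every $\delta>0$, there are labels and constants $C,m_0,t_*$ such that the following holds for every $m\ge m_0$. With probability at least $1-\delta$, we have $\|\xi_t\|\ge m^{-2}$ simultaneously for all $t\ge t_*$ with $b_t\ge C\log m/\sqrt m$.*

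Combining the two theorems gives our main result.

**Theorem 3.** *(a) Let the momentum be constant. On every dataset, $\varphi^t$ is a guaranteed rate for each $\varphi>\max\{\rho,\beta\}$, and for no $\varphi\in(0,\rho)$.*

*(b) For any schedule with $\beta>1-\eta\lambda$, the sequence $b_t$ is a guaranteed rate on every dataset. If the inputs have a returning path, then every guaranteed rate satisfies $\varphi_t=\Omega\big(b_t/\log^K(1/b_t)\big)$, with $K$ as in Definition 1.*

*Consequently, over all datasets with given extreme eigenvalues $\lambda<\Lambda$, the optimal base for constant momentum is $\max\{\rho,\beta\}$. For the schedule (2), the optimal exponent is $\alpha$ for the residual and $2\alpha$ for the loss.*

**Table 1.** Rates for $\|\xi_t\|$. Geometric rates omit factors $e^{o(t)}$, and the polynomial rate is optimal up to logarithms.

| Momentum | Linearized network | Actual network, worst case |
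|---|---|---|
| constant, $\beta\le1-\eta\lambda$ | $\rho^t$ | $\rho^t$ |
| constant, $\beta>1-\eta\lambda$ | $(\beta(1-\eta\lambda))^{t/2}$ | $\beta^t$ |
| $(t-1)/(t+\alpha-1)$, $\alpha>1$ | $(1-\eta\lambda)^{t/2}$ | $t^{-\alpha}$ |

**Remark 2.** The tuning of [5] lies in the first row, so our results do not contradict it. With $\hat\kappa=(4\kappa+1)/3$, that paper takes $\beta=(3\sqrt{\hat\kappa}-2)/(3\sqrt{\hat\kappa}+2)$ and obtains the base $1-1/(2\sqrt{\hat\kappa})$. For this tuning $\rho=1-2/(3\sqrt{\hat\kappa})+O(1/\kappa)$. To leading order, the constant $1/2$ can thus be raised to $2/3$ and no further. On the other hand, the rate of [5, Lemma 2] does not in general transfer to the network once $\beta>1-\eta\lambda$. This failure occurs although every neuron stays within $O(m^{-1/2})$ of its initial position.

**Remark 3.** The failure persists at a fixed confidence level. Taking $m=\lceil b_t^{-2}\rceil$ in Theorem 2(a) gives $\|\xi_t\|=\Omega(b_t^3)\|\xi_0\|$ with probability at least $c$. Hence a bound that holds for one $\delta<c$, uniformly over large widths, cannot beat $b_t^3$. This excludes the linearized rate when $\beta^5>1-\eta\lambda$, and it excludes every linear rate for the schedule (2).

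**Remark 4.** For the schedule (2), Theorem 2(b) keeps the residual above $m^{-2}$ until $t$ is of order $(m/\log^2m)^{1/(2\alpha)}$. By Theorem 1, any constant momentum passes this level for good after $O(\log m)$ iterations. These statements are non-asymptotic. They do not rule out that a single run at a fixed width eventually converges linearly.

## 5. Conclusion and future work

We have determined the optimal worst-case guaranteed rate of NAG on wide two-layer ReLU networks. The linearized residual dynamics give this rate up to the threshold $\beta=1-\eta\lambda$. Beyond it, the rate is set by momentum that the residual cannot see until a neuron reaches a kink.

Two questions remain open. At a fixed confidence level, our bounds leave the range between $b_t^3$ and $b_t$. Also, the number $n_0$ in Lemma 4 is not explicit, and we do not know whether the lower bound holds for every dataset with two non-orthogonal inputs.

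## Appendix A. Proof of Lemma 1

Write $p_t=\theta_t-v_t$. By homogeneity of the ReLU, $\xi_t+y=J_t\theta_t$. Together with (3), this gives
$$\begin{aligned}
\xi_{t+1}&=\xi_t-\eta H_t\xi_t+\beta_{t+1}(J_tp_t-\eta H_t\xi_t)+(J_{t+1}-J_t)\theta_{t+1},\\
J_{t+1}p_{t+1}&=\beta_{t+1}(J_tp_t-\eta H_t\xi_t)+(J_{t+1}-J_t)p_{t+1}.
\end{aligned}$$
Replacing $H_t$ by $\bar H$ costs at most $(1+2\beta_{t+1})\eta\|H_t-\bar H\|\|\xi_t\|$. The block $(i,r)$ of $J_{t+1}-J_t$ is $\pm m^{-1/2}x_i^\top$ if $t$ is a crossing of $u^{ri}$, and is zero otherwise. The triangle inequality completes the proof. ∎

## Appendix B. Proof of Lemma 2

We have $q\le\omega_{t+1}/\omega_t\le1$ and
$$\frac{p_{t+1}}{\omega_{t+1}}=\vartheta_t\Big(\frac{p_t}{\omega_t}+\frac{F_t}{\omega_t}\Big),\qquad\vartheta_t=\frac{\beta_{t+1}\omega_t}{\omega_{t+1}}\in[0,1].\tag{11}$$
Hence $|p_{t+1}|\le\omega_t\Sigma_t$. Since also $|F_t|\le\omega_t\Sigma_t$, both bounds in (6) follow.

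Let $t$ be a crossing. Let $s$ be the previous crossing, or $s=0$ if there is none, and put $\Sigma=\sum_{j=s}^t|F_j|/\omega_j$. We claim that $|p_{t+1}|\le\omega_t\Sigma/q$. For the first crossing, this was just shown.

For a later crossing, the increments at $s$ and $t$ have opposite signs. Suppose that
$$F_s+p_{s+1}<0<F_t+p_{t+1},$$
the other case being symmetric. Then $p_{s+1}/\omega_{s+1}\le|F_s|/(q\omega_s)$. Iterating (11) gives $p_{t+1}\le\omega_t\Sigma/q$. Also $p_{t+1}>-|F_t|\ge-\omega_t\Sigma$, which proves the claim.

At a crossing, $|u_{t+1}|\le|u_{t+1}-u_t|\le2\omega_t\Sigma/q$. Thus this crossing contributes at most $3\Sigma/q$ to (7). Each index lies in at most two of the intervals $[s,t]$, and (7) follows. ∎

## Appendix C. Proof of Lemma 3

Let $V_T=\sum_{t\le T}\|\xi_t\|/\omega_t$. We show by induction that $V_T\le2\Gamma\|\xi_0\|$. This holds for $T=0$. Assume it for $T$.

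For any unit vector $e$, the force driving $\langle w_t^r,e\rangle$ has absolute value at most $\eta\sqrt{n/m}\|\xi_t\|\le2\sqrt{n/m}\|\xi_t\|$. By (6), for $t\le T+1$,
$$\|w_t^r-w_0^r\|\le8B\Gamma\sqrt{n/m}\,\|\xi_0\|\le\varepsilon/2.$$
For each $i$, at most $\varepsilon m$ of the sequences $u^{ri}$ therefore have a crossing at a time $t\le T$. For these $t$, the entries of $H_t-H_0$ are at most $2\varepsilon$ in absolute value, so $\|H_t-\bar H\|\le3n\varepsilon$. Lemma 1 and (7) give
$$\sum_{t\le T}\frac{\|\mu_t\|}{\omega_{t+1}}\le\frac1q\Big(18n\varepsilon+\frac{n\varepsilon m}{\sqrt m}\cdot\frac{12}q\sqrt{\frac nm}\Big)V_T\le\frac{30n^{3/2}\varepsilon}{q^2}V_T\le\frac\varepsilon{\varepsilon_0}\|\xi_0\|.$$
Since $z_t-\Phi_{t,0}z_0=\sum_{s<t}\Phi_{t,s+1}\mu_s$, the definition of $\Gamma$ yields
$$\sum_{t\le T+1}\frac{\|z_t-\Phi_{t,0}z_0\|}{\omega_t}\le\frac\varepsilon{\varepsilon_0}\Gamma\|\xi_0\|.$$
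Moreover $z_0=[\xi_0;0]$, so $\sum_t\|\Phi_{t,0}z_0\|/\omega_t\le\Gamma\|\xi_0\|$. This closes the induction and proves (8). The upper block of $\Phi_{t,0}z_0$ is $P_t(\eta\bar H)\xi_0$, so (9) follows as well. ∎

## Appendix D. Proof of Lemma 4

**Step 1: a sufficient condition.** Let $\mathcal B$ be the Banach space of complex sequences with finite norm $\|G\|_{\mathcal B}=\sup_t|G_t|/b_t$. Define $\psi\in\mathcal B$ by
$$\psi_t=1\ \ (t\le k),\qquad\psi_{k+1}=-\beta_{k+1},\qquad\psi_t=0\ \ (t>k+1).$$
Let $K_0=6+2\sum_tb_t$ and $G_t=\langle g,\bar H^{-1}\bar\xi_t\rangle$. We claim that there is a returning path if
$$\bar\xi_s[1]=-1\ \ (s\le k)\qquad\text{and}\qquad\|G-K_0\psi\|_{\mathcal B}<\eta\beta_{k+1}.\tag{12}$$
Indeed, for $t\le k$, formula (10) and $\eta\le2$ give $R_t>K_0-2-4-2\sum_sb_s=0$. For $t>k$, we have $G_t<\eta\beta_{k+1}b_t\le\eta b_{t+1}$, so $R_t<0$.

**Step 2: analytic continuation.** By (5), the open set $\{h\in\mathbb C:\rho(h)<\beta\}$ contains $(1-\beta,1]$. Let $\mathcal U$ be the connected component containing this interval. It contains both $h_0=\eta/2$ and $1$.

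Near any point of $\mathcal U$, there are an operator norm and a number $q'<\beta$ such that $\|A_t(h)\|\le q'$ for all large $t$. Since $q'^{\,t}=O(b_t)$, the map $h\mapsto P(h)=(P_t(h))_t$ is locally bounded from $\mathcal U$ to $\mathcal B$. Its coordinates are polynomials. By Cauchy's estimates, its Taylor series converge locally in $\mathcal B$, so the map is holomorphic.

If $k=0$, then (4) gives $P(1)=\psi$. If $k=1$, it gives
$$P(1)=(1,0,0,\dots),\qquad P'(1)=(0,-1,\beta_2,0,\dots),$$
so $P(1)-P'(1)=\psi$.

Let $T_l=P^{(l)}(h_0)/l!$. By the identity theorem, a continuous linear functional that vanishes on all $T_l$ vanishes on $P(\mathcal U)$, and hence on $\psi$. By the Hahn–Banach theorem, $\psi$ lies in the closed span of the $T_l$. Taking real parts, we find $N\ge1$ and real $c_0,\dots,c_{N-1}$ with
$$\Big\|\sum_{l<N}c_lT_l-K_0\psi\Big\|_{\mathcal B}<\eta\beta_{k+1}/2.\tag{13}$$
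Set $n_0=N+2$.

**Step 3: random inputs.** Let $\gamma=d^{-1/2}$ and write $\eta\bar H=h_0I+\gamma Y_d$. As $d\to\infty$, the numbers $\gamma^{-1}\langle x_i,x_j\rangle$, $i<j$, converge jointly in law to independent standard Gaussians. Our conclusion depends only on the Gram matrix, so by Skorokhod's representation theorem we may assume almost sure convergence. By (1), $Y_d\to Y$, where $Y$ is symmetric, has zero diagonal, and has independent $\mathcal N(0,\eta^2/16)$ entries above the diagonal. In particular $\bar H\to I/2$, which gives the two eigenvalue conditions.

Almost surely, $Y_{12}\ne0$ and the vectors
$$e_2,\ Ye_2,\ \dots,\ Y^{N-1}e_2,\ e_1,\ Ye_1\tag{14}$$
are linearly independent. Indeed, their Gram determinant is a polynomial in the entries of $Y$. It is nonzero at the adjacency matrix of the graph formed by the path $2,3,\dots,N+1$ and the edge $\{1,N+2\}$.

For large $d$ the inputs are linearly independent. Choose $o$ with $\langle o,x_1\rangle=0$, $\langle o,x_2\rangle=1$, and $\langle o,x_j\rangle=-1$ for $j\ge3$. Then $g=\langle x_1,x_2\rangle e_2$, and $\tilde g=\gamma^{-1}\bar H^{-1}g$ converges to a nonzero multiple of $e_2$. By the independence of (14), for large $d$ the system
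$$\langle Y_d^l\tilde g,\xi^*\rangle=\gamma^{-l-1}c_l\ \ (l<N),\qquad\xi^*[1]=-1,\qquad\langle Y_de_1,\xi^*\rangle=h_0/\gamma$$
has a solution with $\|\xi^*\|=O(\gamma^{-N})$. The last two equations give $(\bar H\xi^*)[1]=0$, so $\bar\xi_0[1]=\bar\xi_1[1]=-1$.

Expanding $P$ at $h_0$, in an eigenbasis of $Y_d$, we obtain
$$\Big\|G-\sum_{l<N}c_lT_l\Big\|_{\mathcal B}\le\gamma\|\tilde g\|\cdot O(\gamma^N)\cdot\|\xi^*\|=O(\gamma).$$
With (13), this gives (12) for all large $d$, and proves (a).

**Step 4: prescribed eigenvalues.** Take $n_0$ inputs from (a), with $d$ so large that their NTK eigenvalues lie in $(\lambda,\Lambda)$. Place them in coordinates orthogonal to the given inputs, and list them first. The new NTK matrix is block diagonal, with extreme eigenvalues $\lambda$ and $\Lambda$. Extend $\xi^*$ by zeros. Add to $o$ a vector in the old coordinates that is orthogonal to none of the given inputs. Then (10) is unchanged, which proves (b). ∎

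For the example with two inputs, let $\beta$ be constant, $\eta=1/\Lambda$, and $\langle x_1,x_2\rangle=\gamma\ne0$. Take $g=\gamma e_2$ and $\xi^*=(-1,K_0/(2\gamma))$. As $\gamma\to0$, we have $\eta\bar H\to I$ and $G\to K_0P(1)=K_0\psi$ in $\mathcal B$. So (12) holds for small $|\gamma|$.

## Appendix E. Proofs of Theorem 1 and Remark 1

Each entry of $H_0$ is an average of $m$ independent variables in an interval of length at most one. Also $\mathbb P(|u_0^{ri}|\le\varepsilon/2)\le\varepsilon/2$. By Hoeffding's inequality, the first two conditions of $E(\varepsilon)$ fail with probability at most
$$3n^2e^{-m\varepsilon^2/2}.\tag{15}$$
Next, $\mathbb E\exp(sa^r\sigma(u_0^{ri}))\le\mathbb E\cosh(su_0^{ri})=e^{s^2/2}$ for all real $s$. Hence, with probability at least $1-\delta/2$,
$$\|\xi_0\|\le\|y\|+\sqrt{2n\log(4n/\delta)}.$$
For large $C_0$, the stated width therefore gives $\mathbb P(E(\varepsilon_0))\ge1-\delta$, and Lemma 3 proves Theorem 1.

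For Remark 1, the eigenvalues $h$ of $\eta\bar H$ lie in $[1/(2\kappa),1/2]$. The quadratic form $Q(u,p)=h(u-p)^2+(1-h)p^2$ then has condition number at most $9\kappa$. If $(u',p')$ is the image of $(u,p)$ under $A_t(h)$, then
$$Q(u',p')\le h(1-h)^2u^2+(1-h)(p-hu)^2=(1-h)Q(u,p).$$
Hence $\|\Phi_{t,s}\|\le3\sqrt\kappa\,(1-1/(4\kappa))^{t-s}$. Taking $q=1-1/(8\kappa)$ gives $\Gamma\le24\kappa^{3/2}$.

Let $s_0=\lceil8\alpha\kappa\rceil$. We have $\beta_s\ge q$ for $s\ge s_0$, so $\omega_t\le\min\{1,((s_0+\alpha)/(t+\alpha))^\alpha\}$. Thus $B\le C_\alpha\kappa$, and the remark follows. ∎

## Appendix F. Proof of Theorem 2

We find neurons close to the returning path and show that the other neurons are unlikely to cancel their effect. For the second task we use a standard anti-concentration device: we resample pairs of variables while keeping their sums fixed. Fix $q\in(\rho,\beta)$, so that $\omega_t=\Theta(b_t)$.

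**Step 1: a moving threshold.** For a sequence $\xi=(\xi_t)$, let $D_t[\xi]$ be the scalar that starts at $0$ and is driven by
$$F_t=-\eta\langle g,\xi_t\rangle-\eta\,\xi_t[1]\,\mathbb I\{t\le k\}.$$
It is linear in $\xi$ and depends only on $\xi_0,\dots,\xi_{t-1}$.

Take $\xi=\bar\xi$ and put $\nu=-\eta\bar\xi_k[1]>0$. Since $\bar H^{-1}\bar\xi_t$ is driven by $-\eta\bar\xi_t$, the first term of the force produces the displacement $\langle g,\bar H^{-1}(\bar\xi_t-\xi^*)\rangle$. The second term produces the momentum $0$ for $t\le k$ and $\nu b_t$ for $t>k$. Comparing increments with (10), and using $\|\bar\xi_t\|=O(q^t)=o(b_t)$, we obtain
$$R_t=R_0+D_t[\bar\xi],\qquad R_t\to0,\qquad(R_t-R_{t-1})/b_t\to\nu.$$
Choose, in this order:

- $t_1>k$ such that $R_t-R_{t-1}\ge\frac34\nu b_t$ for $t>t_1$;
- $\zeta>0$ such that $|R_t|\ge2\zeta$ for $t\le t_1$;
- $t_*>t_1+1$ such that $|R_t|\le\zeta/20$ for $t\ge t_*-1$.

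Let $E=E(\varepsilon)\cap\{\|\xi_0-\xi^*\|\le\varepsilon\|\xi^*\|\}$. On $E$, (9) gives
$$\sum_t\|\xi_t-\bar\xi_t\|/\omega_t\le(1+2/\varepsilon_0)\,\Gamma\varepsilon\|\xi^*\|.$$
Define $\tau_t=-R_0-D_t[\xi]$ using the actual residuals, and apply (6) to $D_t[\xi-\bar\xi]$. For a small enough fixed $\varepsilon$, the following holds on $E$:
$$\begin{aligned}
&\tau_t<-\zeta\quad(t\le k),&&\tau_t>\zeta\quad(k<t\le t_1),\\
&\tau_{t-1}-\tau_t\ge\nu b_t/2\quad(t>t_1),\qquad&&|\tau_t|\le\zeta/10\quad(t\ge t_*-1).
\end{aligned}\tag{16}$$
In particular, $\tau_t\ge-\zeta/10$ for all $t>k$.

By the central limit theorem, $\xi_0+y$ converges in law to a centered Gaussian vector $f_\infty$. This vector is nondegenerate. Indeed, if $\sum_jc_j\sigma(\langle w,x_j\rangle)$ vanishes identically in $w$, then so does its gradient, and hence $c^\top\bar Hc=0$. By (15),
$$\lim_{m\to\infty}\mathbb P(E)=\mathbb P\big(\|f_\infty-y-\xi^*\|\le\varepsilon\|\xi^*\|\big)>0.\tag{17}$$
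Multiplying $\xi^*$ by a positive number multiplies $R_t$, $\nu$ and $\zeta$ by that number, and leaves $t_1$, $t_*$ and $\varepsilon$ unchanged. For part (b), we scale $\xi^*$ up and take $y=-\xi^*$, so that the limit (17) exceeds $1-\delta/2$.

**Step 2: pairs of neurons.** From now on $m$ is large, by an amount independent of $t$. Write
$$w_0^r=m^{-1/2}(R_0+X_r)\,x_1+w_\perp^r,\qquad w^r_\perp\perp x_1.$$
Call $r$ a *candidate* if $a^r=1$, $|X_r|\le\zeta$, and $\operatorname{sign}(\langle o,x_j\rangle)\langle w_\perp^r,x_j\rangle\ge1$ for all $j\ne1$. The last condition holds near a large multiple of $o$, so it has a fixed positive probability. Hence each neuron is a candidate with probability $\Theta(m^{-1/2})$.

On $E$, (8) shows that a candidate always has the activations of $o$ on the inputs $j\ne1$. By (16) and induction,
$$\sqrt m\,\langle w_t^r,x_1\rangle=X_r-\tau_t\tag{18}$$
up to and including the first $t>k$ with $X_r\ge\tau_t$. We say that the candidate *returns* at that time.

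Pair the candidates consecutively in the order of their indices. Call a pair *useful* if the sum $S$ of its two values $X_r$ lies in $[-\zeta/2,-\zeta/4]$. In a useful pair, call the member with the larger value $Z$ the *leader*. The other member has value at most $-\zeta/8$, so it never returns on $E$.

Let $\mathcal G$ be generated by:

- all $a^r$ and $w_\perp^r$;
- the list of useful pairs, with the indices of their leaders and their sums;
- the values $X_r$ outside the useful pairs.

Given $\mathcal G$, the values $Z$ are independent. Each is supported on an interval $[S/2,S+\zeta]$, which contains $[-\zeta/8,\zeta/2]$ and has length at most $7\zeta/8$. The density of $X_r$ is constant on $[-\zeta,\zeta]$ up to a factor $1+O(1/m)$. So the density of $Z$ is at least $1/\zeta$ on its interval, and varies there by a factor of at most $2$.

The event $E$ belongs to $\mathcal G$. To see this, vary the values $Z$ with the sums fixed. No initial activation changes, so $H_0$ is unchanged. The members of a pair have the same sign, the same activations and a fixed sum of weights, so $\xi_0$ is unchanged. Finally, a candidate satisfies $|u_0^{ri}|\le\varepsilon/2$ exactly when $i=1$, so the counts in $E(\varepsilon)$ are unchanged.

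**Step 3: the past does not reveal the waiting leaders.** Fix $t\ge t_*$, and condition on $\mathcal G$ within $E$. Call a leader *waiting* if $Z<\tau_{t-1}$, and let $\mathcal W$ be the set of waiting leaders. By (16), these leaders have not returned by time $t-1$.

Replace the values of some waiting leaders by other admissible values below $\tau_{t-1}$, keeping the sums fixed. We claim that the activations and residuals up to time $t-1$ are unchanged, as are the displacements $w_s^r-w_0^r$ and the thresholds $\tau_s$ for $s\le t$.

Suppose that the displacements and the threshold are unchanged at a time $s\le t-1$, as are all earlier activations and residuals. The unmodified neurons then have the same weights at time $s$. By (16) and (18), both members of a modified pair are active on $x_1$ if $s\le k$ and inactive otherwise, as before. Their other activations are those of $o$, and the sum of their weights is unchanged. Thus $\xi_s$ and all gradients at time $s$ are unchanged. This proves the claim by induction.

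For a fixed set $\mathcal W_0$ of leaders, let $\tau'$ be the value of $\tau_{t-1}$ obtained after resetting these leaders to $-\zeta/8$. It depends only on the other leaders. Applying the claim in both directions shows that $\mathcal W=\mathcal W_0$ if and only if the leaders in $\mathcal W_0$ lie below $\tau'$ and the others do not. In that case $\tau_{t-1}=\tau'$.

Let $\mathcal F$ be generated by $\mathcal G$, the set $\mathcal W$, and the values of the leaders outside $\mathcal W$. On $E$, we conclude that $\tau_{t-1}$ and $\tau_t$ are $\mathcal F$-measurable. Given $\mathcal F$, the waiting values are independent, with their previous laws conditioned on $Z<\tau_{t-1}$. Moreover,
$$\xi_t[1]=\Xi+\frac1m\sum_{j\in\mathcal W}\sigma(Z_j-\tau_t),\tag{19}$$
where $\Xi$ is $\mathcal F$-measurable, because the partners of the waiting leaders are inactive on $x_1$.

**Step 4: anti-concentration.** By (16), the interval $[\tau_t,\tau_{t-1})$ lies in the support of every waiting value and has length at least $\nu b_t/2$. Given $\mathcal F$, each waiting leader therefore returns at time $t$ with probability at least $\nu b_t/(2\zeta)$, independently of the others.

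Suppose that at least one returns. Condition further on which leaders return, and on all values except that of the first of them. This value has density at most $4/(\nu b_t)$. By (19), $\xi_t[1]$ then has density at most $4m/(\nu b_t)$.

Let $E'$ be the event that at least $c_1\sqrt m$ leaders have $Z<-\zeta/10$. Each pair of candidates produces such a leader with probability bounded away from zero. Chernoff's bound gives $\mathbb P(E')\to1$ for a small fixed $c_1>0$. On $E$ these leaders are waiting, so
$$E\cap E'\subset E_t:=E\cap\{|\mathcal W|\ge c_1\sqrt m\}\in\mathcal F.$$
Put $c_2=c_1\nu/(2\zeta)$. On $E_t$, for $0<x\le\nu b_t/(8m)$, we have shown that
$$\mathbb P\big(|\xi_t[1]|>x\mid\mathcal F\big)\ge\big(1-e^{-c_2\sqrt m\,b_t}\big)\Big(1-\frac{8mx}{\nu b_t}\Big).\tag{20}$$

For (a), take $x=\nu b_t/(16m)$ and integrate (20) over $E_t$. The claim follows from (17), since $\|\xi_0\|\le2\|\xi^*\|$ on $E$.

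For (b), take $C=1/c_2$ and $x=m^{-2}$. If $t\ge t_*$ and $b_t\ge C\log m/\sqrt m$, then (20) gives
$$\mathbb P\big(E\cap E'\cap\{\|\xi_t\|<m^{-2}\}\big)\le\frac1m+\frac{8c_2}{\nu\sqrt m\log m}.$$
Since $\sum_tb_t<\infty$, there are $O(\sqrt m/\log m)$ such times. The union of these events thus has probability $o(1)$, while $\mathbb P(E\cap E')>1-\delta/2$ for large $m$. ∎

## Appendix G. Proof of Theorem 3

The upper bounds follow from Theorem 1. In (a), we may assume $\varphi<1$ and take $q=\varphi$. In (b), take $q\in(\rho,\beta)$, which is possible by (5).

For the lower bound in (a), suppose that $\varphi^t$ is a guaranteed rate. Fix $t$ and let $m\to\infty$. By (9) and (15), $(\xi_0,\xi_t)$ converges in law to $(\xi,P_t(\eta\bar H)\xi)$, where $\xi=f_\infty-y$ is a nondegenerate Gaussian vector. Taking $\delta=1/4$, we get $\|P_t(\eta\bar H)\xi\|\le C\varphi^t\|\xi\|$ with probability at least $3/4$.

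Let $e$ be a unit eigenvector of $\bar H$ for $\lambda$. For some $c'>0$ independent of $t$, we have $|\langle\xi,e\rangle|>c'\|\xi\|$ with probability at least $1/2$. The two events intersect, so $|P_t(\eta\lambda)|\le C\varphi^t/c'$. On the other hand, (4) gives
$$\sum_{t\ge0}P_t(h)z^t=\frac{1-\beta z}{1-(1+\beta)(1-h)z+\beta(1-h)z^2}.$$
At $z=1/\beta$ the denominator equals $h\ne0$, so no pole cancels. Hence $\limsup_t|P_t(\eta\lambda)|^{1/t}=\rho$, and $\varphi\ge\rho$.

For the lower bound in (b), let $c\le1/3$ be as in Theorem 2(a). Given $t\ge t_*$, take
$$\delta=cb_t/2,\qquad m=\max\{m_0,\lceil C\log^K(1/\delta)\rceil\}.$$
The event in Theorem 2(a) has probability at least $cb_t>\delta$, so it intersects the event in Definition 1. Therefore $C\varphi_t>cb_t/m$, which is the stated bound.

The final assertion follows from (a) when $\beta\le1-\eta\lambda$, and from (b) and Lemma 4(b) otherwise. ∎
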